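# The Registration Dimension: Learning New Classes While Old Predictions Stay Frozen

Claude

*Autonomous unpublished manuscript*

## Abstract

A deployed classifier can be extended without retraining by letting each wave of new classes either claim a query or leave its prediction alone. Under this rule no error on an old class can be repaired, and existing general guarantees degrade with the number of waves. We determine how much data a whole trajectory of registrations needs. We introduce the *registration dimension* $R$ of a hypothesis class and prove that, for every class and every schedule of waves, the optimal realizable error from $n$ examples is $R/n$ up to logarithmic factors. For linear heads on $p$-dimensional features, $\tilde O(p/\epsilon)$ examples per class suffice, as in joint training, with no margin assumption and only polylogarithmic dependence on the number of classes. For a linear conflict scorer shared across registrations, freezing can multiply the sample complexity by the number of waves. With arbitrary label noise, the same dimension yields error close to twice the optimum, and no factor below $3/2$ is possible at that sample size.

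## 1 Introduction

Class-incremental methods are usually compared with a classifier trained on all classes at once. It is rarely known whether the gap comes from the method or from the requirement to preserve old decisions.

Anonymous (2026) study a clean form of this requirement. Their framework, CAPE, either retains a candidate new-class prediction or falls back to the old classifier, and it uses stored old-class examples to certify the interference caused by one registration. Their method CCPL reuses one conflict scorer across registrations. They leave long trajectories and large class spaces open.

Iterating the retain-or-fall-back rule gives the problem we study: **for which hypothesis classes can a frozen trajectory match joint training, and what does freezing cost for the others?**

The difficulty is that errors accumulate. A joint learner needs one accurate classifier. A frozen learner loses every old example that *any* later wave claims. A union bound over $T$ waves multiplies the joint sample complexity by $T$. For $K$ linear heads added one at a time, it asks for order $pK/\epsilon$ examples *per class*. Online mistake bounds do not help here, because linear heads have infinite Littlestone dimension.

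**Contributions.** **(1)** We define the registration dimension and prove that it determines the optimal realizable error of every hypothesis class up to logarithmic factors (§4; Appendix A). The learner arbitrates with a concave potential computed on stored examples (§6).

**(2)** We show that linear heads can be frozen at only logarithmic cost. A reusable linear scorer amortizes fully against the base classes, but in the worst case it does not amortize conflicts between successive new classes (§5; Appendix B).

**(3)** We extend the guarantee to arbitrary distributions with approximation factor $2+\theta$, and prove a lower bound of $3/2$ on the factor (§7; Appendix C).

## 2 Related Work

**Theory of class-incremental learning.** The closest learnability result is due to Kim et al. (2023). Assuming zero optimal risk and learnable out-of-distribution detection, they combine per-task learners. With equally weighted tasks their error bound is multiplied by $T$, with or without replay. Knoblauch et al. (2020) and Chen et al. (2022) prove memory lower bounds, and Evron et al. (2023) analyze sequential training of separable linear classifiers. We allow replay and constrain the predictions. We know of no earlier class-by-class characterization under this constraint.

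**Compatibility and certification.** Yan et al. (2021) train updates to avoid new errors. Zhang et al. (2026) certify an upgrade against an incumbent, and Sharma & Tapadiya (2026) study the preservation of conformal decisions as labels are added. Like CAPE, these works limit harm. We ask what accuracy remains attainable.

**Tools.** Our dimension interpolates between those of Natarajan (1989) and Littlestone (1988). Trees whose nodes are shattered sets come from universal learning (Bousquet et al., 2021; Kalavasis et al., 2022). The new condition is that successive nodes use successive groups of labels.

The learner uses leave-one-out analysis (Haussler et al., 1994), a tree of binary decisions (see Daniely et al., 2012), and the Rademacher–Menshov maximal inequality, which we reprove. Goel et al. (2023) also predict by testing how a label would change a potential of the version space. Controlling the movement of a point in shrinking convex sets is the theme of nested body chasing (Argue et al., 2019). Section 7 combines a reduction in the style of Hopkins et al. (2022) with weighted majority (Littlestone & Warmuth, 1994).

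## 3 Problem Setting

The labels $[K]$, with $K\ge2$, are partitioned into nonempty *waves* $\mathcal Y_1,\dots,\mathcal Y_T$. Write $\mathcal Y_{a:b}=\mathcal Y_a\cup\dots\cup\mathcal Y_b$. A numbered sample of $n\ge1$ examples is drawn i.i.d. from an unknown distribution $P$ on $\mathcal X\times[K]$. At time $t$, the examples with labels in $\mathcal Y_t$ are revealed.

The learner knows $n$, the partition, and a class $\mathcal H\subseteq[K]^{\mathcal X}$. It may randomize and may keep everything it has seen. We make the usual measurability assumptions, which are automatic for countable $\mathcal X$.

**Frozen predictions.** Starting from $f_0\equiv\bot$, the learner outputs at time $t$ a classifier satisfying

$$f_t(x)\in\{f_{t-1}(x)\}\cup\mathcal Y_t\qquad\text{for all }x. \tag{1}$$

Joint training is the case $T=1$.

**Trajectory error.** Let $\operatorname{err}(f)=P(f(x)\ne y)$. By (1), an example misclassified at or after its own wave stays misclassified. Thus $\operatorname{err}(f_T)$ counts every missed new example and every old-to-new violation along the trajectory.

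Call $P$ *realizable* if $\operatorname{err}(h)=0$ for some $h\in\mathcal H$, and define

$$\mathcal E_n(\mathcal H)=\inf_{\text{frozen learners}}\ \sup_{P\text{ realizable}}\ \mathbb E\operatorname{err}(f_T).$$

**Certification.** The set of old-to-new violations only grows with $t$. Hence one held-out calibration set, unused by the learner, certifies the whole trajectory. Deploy $f_t$ only while its cumulative violation count passes the Clopper–Pearson test. An unsafe deployment then requires the first unsafe $f_t$ to pass, so no correction for $T$ is needed. This is CAPE's crossing argument applied to time. The remaining problem is to learn a trajectory that is both safe and accurate.

## 4 The Registration Dimension

For a class $V$ and a labeled sample $S$, let $V|S$ be the set of hypotheses in $V$ consistent with $S$.

A *move* for $(V,a)$ consists of a wave $b\ge a$, inputs $x_1,\dots,x_m$ with $m\ge1$, and label pairs $y_i^0\ne y_i^1$ in $\mathcal Y_{a:b}$, such that

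$$V_s=V|\{(x_i,y_i^{s_i})\}_{i\le m}\ne\emptyset\qquad\text{for every }s\in\{0,1\}^m.$$

For nonempty $V$, define its *rank* by backward recursion:

$$r_a(V)=\sup_{\text{moves for }(V,a)}\Big(m+\min_s r_{b+1}(V_s)\Big). \tag{2}$$

The rank is zero when no move exists, in particular when $a=T+1$. It is nondecreasing in $V$ and nonincreasing in $a$. The **registration dimension** is $R(\mathcal H)=r_1(\mathcal H)$.

In words, an adversary shatters a set using labels from some consecutive waves, observes the outcome, and continues with later waves only. The largest single move has size equal to the Natarajan dimension $\operatorname{Ndim}(\mathcal H)$, so

$$\operatorname{Ndim}(\mathcal H)\le R(\mathcal H)\le T\cdot\operatorname{Ndim}(\mathcal H).$$

**Theorem 1 (Characterization of frozen learning).** *There is an absolute constant $C$ with the following property. For every partition into waves, every class $\mathcal H$ with $R=R(\mathcal H)\ge1$, and every $n\ge1$,*

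$$\frac{\min\{R-1,\,n\}}{2e\,(n+1)}\ \le\ \mathcal E_n(\mathcal H)\ \le\ C\,\frac{R\,\log^4(nK)}{n+1}.$$

Appendix A proves both bounds. For $T=1$, the theorem recovers the classical characterization by the Natarajan dimension, up to logarithms. In general, freezing multiplies the sample complexity by $R/\operatorname{Ndim}$, again up to logarithms.

## 5 What Determines the Price of Freezing?

**Separate heads.** Let $\mathcal H_{\rm lin}$ consist of the classifiers $x\mapsto\arg\max_j\langle w_j,x\rangle$ on $\mathbb R^p$, with real weights and ties resolved toward the smaller label. It contains the prototype classifiers used by CAPE.

**Corollary 2 (Linear heads).** *For every partition into waves,*

$$(p-1)(K-1)\le\operatorname{Ndim}(\mathcal H_{\rm lin})\le R(\mathcal H_{\rm lin})\le pK.$$

*Given $k$ independent examples from each class of a realizable problem, a frozen learner attains expected class-averaged error $O\big(p\log^4(kK)/k\big)$.*

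This removes the factor $T$ of the union bound, although each new class may border every old class.

**A reusable scorer.** Now register one class per wave. As in CCPL, let a query carry a fallback label $o$, a candidate label $c>o$, and conflict features $z\in\mathbb R^d$. A shared parameter $w$ arbitrates:

$$h_w(o,c,z)=\begin{cases}c&\text{if }\langle w,z\rangle>0,\\ o&\text{otherwise.}\end{cases}$$

**Proposition 3 (Reusable scorers).** *This class has Natarajan dimension $d$. If the fallback is always the base class $o=1$, then $R=d$. If the fallback may be the class registered just before $c$, then $R\ge(d-1)\lfloor K/2\rfloor$.*

In the first case, $\tilde O(d/\epsilon)$ examples serve the entire trajectory. In the second, for $d\ge2$, every frozen learner needs $\Omega(dK/\epsilon)$ examples for small $\epsilon$. This is the cost of fitting a new scorer at each registration.

## 6 Arbitration by a Concave Potential

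Assume $R<\infty$ and set $M=(n+1)K^2$. Arrange the waves, in order, as the leaves of a balanced binary tree. Each node is an interval of waves, called a *block*. An internal block has an *early half* and a *late half*.

Give each example an independent uniform *priority* in $[0,1]$ and an independent fair coin that makes it a *filter* or an *anchor*. Draw one further priority $\pi$ for use with queries.

**Cost.** For a block $B=[a,b]$, let $V_B$ be the hypotheses consistent with all examples from waves before $a$. For a sample $S$ with labels in $\mathcal Y_{a:b}$, define

$$c_B(S)=2\log_2M\cdot\big(r_a(V_B)-r_{b+1}(V_B|S)\big), \tag{3}$$

with $c_B(S)=\infty$ if $V_B|S$ is empty. We write $(Z,\tau)$ for a list of inputs $Z$ carrying the labels $\tau$.

**Potential.** Let $B$ be internal, let $U$ be a list of inputs, and put $\psi(m)=m-m^2/2$. For a distribution $\nu$ on labelings $\sigma\in\mathcal Y_{a:b}^U$, let $m_u(\nu)$ be the probability that $\sigma_u$ belongs to the late half. Define

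$$\Phi_B(S,U)=\max_\nu\Big\{\sum_{u\in U}\psi\big(m_u(\nu)\big)-\mathbb E_{\sigma\sim\nu}\,c_B\big(S\cup(U,\sigma)\big)\Big\}. \tag{4}$$

The value is $-\infty$ if every labeling has infinite cost. When $U$ lists early anchors, $\Phi_B$ measures how many of them could still be mistaken for late classes.

**Algorithm 1: registration of wave $t$, applied to a query $x$.**

1. **Candidate.** Let $Z$ list $x$ and the inputs of wave $t$. Weight each $\tau\in\mathcal Y_t^Z$ by $2^{-c_{[t,t]}(Z,\tau)}$. Discard labelings that contradict a wave-$t$ example of priority below $\pi$. Let $g_t(x)$ be the label with the largest remaining weight at $x$.
2. **Gates.** Consider each block $B$ whose late half contains $t$. Let $U$ list its early anchors. Let $S$ contain its early filters, its late examples from waves before $t$, and the wave-$t$ examples of priority below $\pi$. The query *passes* $B$ if
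$$\max_{y\in\mathcal Y_t}\Phi_B\big(S\cup\{(x,y)\},U\big)\ \ge\ \Phi_B(S,U)-\tfrac14 .$$
3. **Decision.** Set $f_t(x)=g_t(x)$ if $x$ passes every such block. Otherwise set $f_t(x)=f_{t-1}(x)$.

The two kinds of gate error are controlled differently. A rejected new example lowers the potential once its label is added. An accepted old example must have a large coordinate $m_u$ when it is treated as an anchor. Strong concavity limits how far the vector $m$ can move, so few coordinates are *ever* large. This replaces the union bound over waves.

## 7 Noise and Misspecification

For an arbitrary distribution, let $\mathrm{OPT}=\inf_{h\in\mathcal H}\operatorname{err}(h)$.

**Theorem 4 (Arbitrary distributions).** *For every class with $1\le R<\infty$ and every $\theta\in(0,1]$, some frozen learner satisfies, for all $P$,*

$$\mathbb E\operatorname{err}(f_T)\le(2+\theta)\,\mathrm{OPT}+O\!\left(\frac{R\log^5(nK)}{\theta^2n}\right).$$

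**Proposition 5 (A constant factor is necessary).** *Consider linear heads on $\mathbb R^6$ with $K=3q$ classes, one per wave. There is a random distribution $P$ with $\mathbb E\,\mathrm{OPT}\le1/4$ on which every frozen learner has expected error at least $3/8-n/(16q^2)$.*

Here $R\le6K$. Taking $n\approx K^{3/2}$ and $K\to\infty$ shows that Theorem 4 fails with any factor below $3/2$.

## 8 Limitations

The results concern sample complexity. Algorithm 1 stores the sample, is not computationally efficient, and need not output a member of $\mathcal H$. It knows the hypothesis class and the schedule in advance. The two sides of Theorem 1 differ by logarithmic factors, and the best factor in Theorem 4 is located only within $[3/2,2]$. The lower bounds use distributions tailored to the class order, so random orders may be easier.

## 9 Conclusion

Up to logarithmic factors, one obstruction accounts for the realizable cost of freezing: a class may allow fresh ambiguity in each of many successive groups of waves. The registration dimension counts that ambiguity. It nearly equals the joint dimension for linear heads, and it can be order $T$ times larger for a shared scorer.

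## A Proof of the Characterization

### A.1 Setup and properties of the cost

We use Natarajan's lemma: a family of maps from $N\ge1$ points to $[K]$ with Natarajan dimension at most $i$ has at most $(NK^2)^i$ members (Shalev-Shwartz & Ben-David, 2014, Lemma 29.4).

Fix a realizable $P$. Draw a *full sample* of $n+1$ examples, each with its priority and coin. To *hold out* an example means to run Algorithm 1 on the other $n$, using that example's input as the query and its priority as $\pi$. Each such run has the law of the original experiment. Therefore

$$(n+1)\,\mathbb E\operatorname{err}(f_T)=\mathbb E\,\#\{\text{examples misclassified when held out}\}. \tag{5}$$

Let $S_B$ be the part of the full sample with labels in block $B$. Holding out a member of $S_B$ changes neither $V_B$ nor $c_B$.

**Proposition A.1 (Cost).** *For every block $B=[a,b]$:*

1. *$c_B$ is nonnegative and does not decrease when examples are added.*
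2. *For every list $Z$ of at most $n+1$ inputs, $\sum_{\tau\in\mathcal Y_{a:b}^Z}2^{-c_B(Z,\tau)}\le1+2/M$.*

*Moreover, the blocks at any one depth satisfy $\sum_Bc_B(S_B)\le2R\log_2M$.*

*Proof.* Item 1 follows from monotonicity of the rank.

For item 2, let $r=r_a(V_B)$. Let $\mathcal T_i$ contain the labelings $\tau$ for which $V_B|(Z,\tau)$ is nonempty and has $r_{b+1}\ge r-i$. Suppose $\mathcal T_i$ Natarajan-shatters $i+1$ inputs. They form a move for $(V_B,a)$ ending at $b$. Each outcome of this move contains $V_B|(Z,\tau)$ for some $\tau\in\mathcal T_i$, and so has rank at least $r-i$. Then (2) gives $r\ge(i+1)+(r-i)$, a contradiction.

Hence $|\mathcal T_i|\le M^i$. The sum in item 2 is at most $\sum_{i\ge0}M^iM^{-2i}\le1+2/M$.

For the last claim, let $\rho_t$ be the value of $r_{t+1}$ on the hypotheses consistent with the full sample through wave $t$. Then $R=\rho_0\ge\dots\ge\rho_T=0$, and

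$$c_B(S_B)=2\log_2M\cdot(\rho_{a-1}-\rho_b).$$

Blocks at one depth are disjoint intervals, so these differences sum to at most $R$. □

### A.2 Errors within one block

Say that an example in $S_B$ is *charged to* $B$ if, when it is held out, one of the following occurs:

- $B$ is a leaf and the candidate label is wrong;
- the example is in the late half and fails the gate of $B$ at its own wave;
- the example is in the early half and passes the gate of $B$ at some late wave.

Let $\ell=\lfloor\log_2(n+2)\rfloor+1$.

**Proposition A.2 (One block).** *The expected number of examples charged to $B$ is at most*

$$(4+64\ell^2)\big(\mathbb E\,c_B(S_B)+3/M\big).$$

*Proof.* We drop the subscript $B$ from $c$ and $\Phi$.

**Leaves.** The list $Z$ and the initial weights are the same whichever member of $S_B$ is held out. Reveal the labels in priority order. Each wrong candidate at least halves the remaining weight. That weight starts at most at $1+2/M$ and ends at $2^{-c(S_B)}$. There are therefore at most $c(S_B)+3/M$ charges.

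Now let $B$ be internal. Let $F$ be the early filters of the full sample, and let $U$ list its early anchors. Order the late examples as $z_1,\dots,z_N$, first by wave and then by priority.

For $0\le i\le N$, put $S_i=F\cup\{z_1,\dots,z_i\}$. Let $J_i(\nu)$ be the objective in (4) for $(S_i,U)$, with maximum $\Phi_i$ and a maximizer $\nu_i$. The maximum is finite by realizability.

Let $\nu_{N+1}$ be the point mass on the true anchor labels, and set $\Phi_{N+1}=-c(S_B)$. Write $m^i=(m_u(\nu_i))_{u\in U}$, so that $m^{N+1}=0$. Finally, let $\Delta=\Phi_0-\Phi_{N+1}$.

**Step 1: movement lowers the potential.** Fix $0\le i<j\le N+1$. Monotonicity of $c$ gives $J_i(\nu_j)\ge\Phi_j$. Since $\psi$ is quadratic, for $0<s<1$ we have

$$\Phi_i\ge J_i\big((1-s)\nu_i+s\nu_j\big)\ge(1-s)\Phi_i+s\Phi_j+\tfrac12s(1-s)\|m^i-m^j\|_2^2.$$

Rearranging, dividing by $s$, and letting $s\to0$ yields

$$\|m^i-m^j\|_2^2\le2(\Phi_i-\Phi_j). \tag{6}$$

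In particular, the sequence $\Phi_i$ is nonincreasing.

**Step 2: late examples.** When $z_i$ is held out, its gate uses $(S_{i-1},U)$. If it fails, then $\Phi_i<\Phi_{i-1}-1/4$. At most $4\Delta$ late examples are charged.

**Step 3: a charged anchor has a large coordinate.** Suppose the anchor $u$, with input $x_u$, is held out and passes at some late wave. Then for some $i\le N$ and some late label $y$,

$$\Phi\big(S_i\cup\{(x_u,y)\},U\setminus u\big)\ge\Phi(S_i,U\setminus u)-\tfrac14.$$

Extend a maximizer of the left side to $U$ by always setting $\sigma_u=y$. This leaves its cost unchanged and adds $\psi(1)=1/2$. Hence

$$\Phi_i\ge\Phi(S_i,U\setminus u)+\tfrac14.$$

Conversely, deleting coordinate $u$ from $\nu_i$ cannot increase the cost, so

$$\Phi_i\le\Phi(S_i,U\setminus u)+\psi(m^i_u).$$

Since $\psi(m)\le m$, we conclude that $m_u^i\ge1/4$.

**Step 4: few coordinates are ever large.** This is the Rademacher–Menshov argument. Put $v^k=m^{N+1-k}$, so that $v^0=0$. Consider the intervals $I=[j2^s,(j+1)2^s]\subseteq[0,N+1]$ with integers $j,s\ge0$. They have at most $\ell$ distinct lengths. Let $\delta^I$ be the increment of $v$ across $I$.

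The binary expansion of $k$ tiles $[0,k]$ with at most $\ell$ of these intervals. By Cauchy–Schwarz,

$$\max_k(v_u^k)^2\le\ell\sum_I(\delta_u^I)^2.$$

By (6), the intervals of any one length satisfy $\sum_I\|\delta^I\|_2^2\le2\Delta$. Summing over $u$ gives

$$\sum_{u\in U}\max_i(m_u^i)^2\le2\ell^2\Delta.$$

With Step 3, at most $32\ell^2\Delta$ anchors are charged.

Whether an early example is charged does not depend on its own coin. The expected number of charged early examples is thus twice the expected number of charged anchors, and so is at most $64\ell^2\,\mathbb E\Delta$.

**Step 5: the initial potential is small.** Condition on the labeled full sample, leaving the coins random. Let $Z$ list all early inputs. For a labeling $\tau$ of $Z$, let $L(\tau)$ be the set of positions that receive late labels.

Because $\psi(m)\le m$, the value $\Phi_0$ is at most the maximum of $|L(\tau)|-c(Z,\tau)$ over labelings that are correct on the filters. Each such labeling has $L(\tau)\subseteq U$. Therefore

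$$2^{\Phi_0}\le\sum_{\tau\in\mathcal Y_{a:b}^Z}\mathbf 1\{L(\tau)\subseteq U\}\;2^{|L(\tau)|-c(Z,\tau)}.$$

The indicator has expectation $2^{-|L(\tau)|}$, and $c$ does not depend on the coins. Proposition A.1 gives $\mathbb E\,2^{\Phi_0}\le1+2/M$. By Jensen's inequality, $\mathbb E\Phi_0\le3/M$.

Hence $\mathbb E\Delta\le\mathbb E\,c(S_B)+3/M$. Steps 2 and 4 complete the proof. □

### A.3 Proof of Theorem 1

**Upper bound.** Suppose a held-out example from wave $t$ is misclassified. Then its candidate label was wrong, or it failed a gate at wave $t$, or some wave $t'>t$ claimed it. In the last case it passed the gate of the smallest block containing $t$ and $t'$. That block has $t$ in its early half and $t'$ in its late half. Every misclassified example is therefore charged to some block.

There are fewer than $2K$ blocks, at no more than $\lceil\log_2T\rceil+1$ depths, and $6K/M\le2$. Equation (5) and Propositions A.1–A.2 give

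$$\mathbb E\operatorname{err}(f_T)\le\frac{(4+64\ell^2)\Big(2R\big(\lceil\log_2T\rceil+1\big)\log_2M+2\Big)}{n+1}.$$

This is the stated upper bound.

**Lower bound.** Let $q=\min\{R,n+1\}$. Whenever $r_a(V)\ge j\ge1$, there is a move with $m\le j$ inputs whose outcomes all have rank at least $j-m$. To find one, take a move of value at least $j$ and drop any inputs beyond the first $j$. Fix such a choice for each $(V,a,j)$.

Start from $(\mathcal H,1,q)$. Resolve each chosen move with independent fair bits $s$, and continue from $(V_s,b+1,j-m)$. This produces $q$ examples $(x_1,y_1),\dots,(x_q,y_q)$ consistent with some member of $\mathcal H$.

Let $P$ put mass $1/(n+1)$ on each example with index $i\ge2$, and the remaining mass on the first. The sampled indices are independent of the bits.

Fix $i\ge2$, and let $b$ be the last wave of the move containing $x_i$. Index $i$ is absent from the sample with probability $(1-1/(n+1))^n\ge1/e$. On that event, $x_i$, $b$, and the data revealed through wave $b$ are independent of the bit that selects $y_i$. Later moves may depend on this bit, but all their labels arrive after wave $b$.

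Thus $f_b(x_i)\ne y_i$ with conditional probability at least $1/2$, and by (1) the error is permanent. Summing over $i$, the expected error averaged over $P$ is at least $(q-1)/(2e(n+1))$. □

## B Dimension Calculations

### B.1 Proof of Corollary 2

The bound $\operatorname{Ndim}(\mathcal H_{\rm lin})\ge(p-1)(K-1)$ is standard (Shalev-Shwartz & Ben-David, 2014, Corollary 29.8).

For the upper bound, take a move with labels in $\mathcal Y_{a:b}$, and order each pair so that $y_i^0<y_i^1$. The quantity $\langle w_{y_i^0}-w_{y_i^1},x_i\rangle$ is nonnegative when the label is $y_i^0$ and negative when it is $y_i^1$. These $m$ linear forms in $p|\mathcal Y_{a:b}|$ variables realize every sign pattern, so they are linearly independent. Hence $m\le p|\mathcal Y_{a:b}|$. Successive moves use disjoint label sets, which gives $R\le pK$.

Given $k$ examples per class, draw $n=\lfloor kK/2\rfloor$ uniform labels and serve each with an unused example of that class. This simulates an i.i.d. sample from the balanced mixture unless some class runs out. By Chernoff's bound, that has probability at most $\min\{1,Ke^{-k/6}\}=O(\log K/k)$. Now apply Theorem 1. □

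### B.2 Proof of Proposition 3

A shattered input $(o,c,z)$ must use the label pair $\{o,c\}$. A set of inputs is therefore shattered exactly when its feature vectors are shattered by homogeneous halfspaces. Thus $\operatorname{Ndim}=d$.

If $o=1$ always, every move uses label 1. No second move is possible, and $R=d$.

For the last claim, suppose the surviving parameters contain a nonempty open set. Choose $w_0$ in that set and orthonormal vectors $z_1,\dots,z_{d-1}$ orthogonal to $w_0$. Every strict sign pattern on these vectors holds on a nonempty open set arbitrarily near $w_0$. The inputs $(2j-1,2j,z_i)$ therefore form a move, and each outcome again contains an open set. Repeat for $j=1,\dots,\lfloor K/2\rfloor$. □

## C Proofs for Arbitrary Distributions

### C.1 Proof of Theorem 4

Choose $A=O(R\log^4(nK))$ so that Algorithm 1 has expected error at most $A/(N+1)$ on realizable samples of every size $0\le N\le n$. Set

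$$\eta=\theta/4,\qquad n_0=\Big\lfloor\frac{\theta^2n}{32\ln(n+1)}\Big\rfloor,\qquad n_1=n-n_0\ge n/2.$$

**Experts.** For each $D\subseteq[n_0]$, let $f^D$ be the trajectory obtained by running Algorithm 1 on the first $n_0$ examples with those in $D$ removed. If its revealed data become inconsistent with $\mathcal H$, it changes no further predictions. Every $f^D$ satisfies (1), and $f_t^D$ is available at time $t$.

Let $\mu$ include each index in $D$ independently with probability $1/(n_0+1)$. Then $\ln(1/\mu(D))\le1+|D|\ln(n+1)$.

Fix $h\in\mathcal H$ with error $\varepsilon$. Let $D^*$ be the set of its mistakes among the first $n_0$ examples. Given $D^*$, the retained examples are i.i.d. from $P$ conditioned on $h(x)=y$. Their number $N$ is $\operatorname{Bin}(n_0,1-\varepsilon)$. Hence

$$\mathbb E\operatorname{err}(f_T^{D^*})\le\varepsilon+(1-\varepsilon)\,\mathbb E\frac A{N+1}\le\varepsilon+\frac A{n_0+1}. \tag{7}$$

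**Aggregation.** Initialize the expert weights to $\mu$. At wave $t$, the *vote* at $x$ is $y\in\mathcal Y_t$ if the experts with $f_t^D(x)=y$ hold more than half the weight. If there is no such label, the vote is "keep."

Use the other $n_1$ examples as follows. A revealed example is *violated* if it belongs to wave $t$ and the vote is not its label, or if it belongs to an earlier wave and the vote is not "keep." While an unmarked example $(x,y)$ is violated, mark the first such example and multiply by $1-\eta$ the weight of every expert with $f_t^D(x)\ne y$. Then define $f_t$ from $f_{t-1}$ by the vote.

Each marking penalizes at least half the weight. An expert is penalized only on examples that it also misclassifies at time $T$. Suppose $s$ examples are marked in total and $f_T^{D^*}$ misclassifies $s^*$ of the examples used for aggregation. Then

$$\mu(D^*)(1-\eta)^{s^*}\le(1-\eta/2)^s.$$

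Since $-\ln(1-\eta)\le\eta+\eta^2$, it follows that

$$s\le2(1+\eta)s^*+\frac2\eta\ln\frac1{\mu(D^*)}. \tag{8}$$

**Generalization.** Run the aggregation on $n_1+1$ independent examples. Deleting an example that is never marked does not change the run. That example is not violated at the end of any wave, so $f_T$ classifies it correctly. By leave-one-out, the learner using $n_1$ examples has expected error at most $\mathbb Es/(n_1+1)$.

These examples are independent of the experts. Equations (7) and (8) therefore give

$$\mathbb E\operatorname{err}(f_T)\le2(1+\eta)\Big(\varepsilon+\frac A{n_0+1}\Big)+\frac{2\big(1+n_0\varepsilon\ln(n+1)\big)}{\eta(n_1+1)}\le(2+\theta)\varepsilon+\frac{3A}{n_0+1}+\frac{16}{\theta n}.$$

The learner does not depend on $h$. Taking the infimum over $h$ proves the theorem. □

### C.2 Proof of Proposition 5

Name the first $2q$ classes $(i,+)$ and $(i,-)$, in increasing order of $i\in[q]$. Name the last $q$ classes $[c]$, for $c\in[q]$. Draw independent uniform signs $\omega_i$ and $s_{ic}$, and put

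$$\tau_c=\sum_{i\le q}s_{ic}2^{q-i},\qquad z_{ic}=\sum_{j<i}s_{jc}2^{q-j}.$$

Then $\tau_c-z_{ic}$ is a nonzero integer with sign $s_{ic}$.

Write $x(i,c,z)=(1,i,i^2,c,c^2,z)$, and call $x(i,c,z_{ic})$ the *site* $(i,c)$. For each $(i,c)$, the distribution $P$ has two atoms of mass $1/(2q^2)$:

- the site, with label $(i,\omega_is_{ic})$;
- an example with label $[c]$, located at the site if $s_{ic}=+1$ and at $x(i,c,-2^q)$ otherwise.

**A linear comparator.** Let $\Lambda=2^{q+2}$. At $x(i,c,z)$, use the scores

$$\text{class }(j,\alpha):\ -\Lambda(i-j)^2+\mathbf 1\{\alpha=-\omega_j\},\qquad\text{class }[c']:\ -\Lambda(c-c')^2+2(\tau_{c'}-z).$$

They are linear in the features. On the support of $P$, class $(i,-\omega_i)$ scores 1, class $[c]$ scores $2(\tau_c-z)$, and every other class scores at most 0. This classifier errs only on the first atom of sites with $s_{ic}=+1$. Hence $\mathbb E\,\mathrm{OPT}\le1/4$.

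**Any frozen learner.** A site with $s_{ic}=+1$ carries two different labels, so at least one of its atoms is misclassified. These sites contribute at least $1/4$ to the expected error.

Now fix a site. Its first atom is absent from the sample with probability at least $1-n/(2q^2)$, independently of the signs. On that event, the site and the data through wave $2i$ depend on the signs only through rows $j<i$ and the products $\omega_is_{ic'}$ with $c'\ne c$. The pair $(s_{ic},\omega_is_{ic})$ is uniform and independent of these.

So with conditional probability at least $1/4$, we have $s_{ic}=-1$ and $f_{2i}$ mislabels the first atom. By (1) that error is permanent. Summing over the $q^2$ sites adds at least $\frac18\big(1-\frac n{2q^2}\big)$, which proves the claim. □
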